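# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF $C_L$ AND GENERALIZED CROSS-VALIDATION IN RIDGE REGRESSION

Claude

*Autonomous unpublished manuscript*

Li (1986) proved two theorems on ridge regression with a fixed design and independent normal errors of common variance. Mallows' $C_L$, with the variance known, is asymptotically optimal if $n$ times the minimal risk tends to infinity. So is generalized cross-validation (GCV) if, in addition, the minimal loss tends to zero and the eigenvalues of the design satisfy a dispersion condition. We give short, self-contained proofs of both theorems under the same assumptions. One telescoping sum of probabilities replaces the blocking and chaining arguments of earlier proofs.

*Key words and phrases.* $C_L$, generalized cross-validation, ridge regression, maximal inequality, demimartingales, Stein estimates.

## 1. Introduction

Let $\mathbf y=\boldsymbol\mu+\mathbf e$ be an $n$-vector of observations with $\mathbf e\sim N(0,\sigma^2I)$, and let $X_n$ be a nonrandom $n\times p_n$ design matrix. The ridge estimate of $\boldsymbol\mu$ is $\hat{\boldsymbol\mu}_n(h)=M_n(h)\mathbf y$, where $M_n(h)=X_n(X_n'X_n+hI)^{-1}X_n'$. Its loss is $L_n(h)=n^{-1}\|\boldsymbol\mu-\hat{\boldsymbol\mu}_n(h)\|^2$ and its risk is $R_n(h)=EL_n(h)$. Both $\boldsymbol\mu$ and $X_n$ may change arbitrarily with $n$.

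Up to a factor $n$, the $C_L$ criterion of Mallows (1973) and the GCV criterion of Craven and Wahba (1979) are

$$U(h)=\|\mathbf y-\hat{\boldsymbol\mu}_n(h)\|^2+2\sigma^2\operatorname{tr}M_n(h),\qquad G(h)=\frac{\|\mathbf y-\hat{\boldsymbol\mu}_n(h)\|^2}{(1-n^{-1}\operatorname{tr}M_n(h))^2}.$$

We define all these functions at $h=0$ and $h=\infty$ by continuity, and let $\hat h_M$ and $\hat h_G$ be any minimizers of $U$ and $G$ over $[0,\infty]$. A selection $\hat h$ is *asymptotically optimal* (a.o.) if

$$L_n(\hat h)\Big/\inf_{h\ge0}L_n(h)\to1 .\tag{1.1}$$

Limits of random quantities are in probability throughout.

Li (1986) showed that $\hat h_M$ is a.o. provided that

$$\inf_{h\ge 0}nR_n(h)\to\infty.\tag{A.1}$$

He obtained the same conclusion for $\hat h_G$ under two further conditions, stated in Section 3. Condition (A.2) asks that the eigenvalues of the design remain widely dispersed after any $o(n)$ of the largest are removed, and (A.3) asks that $\inf_h L_n(h)\to0$. Our purpose is to prove these two theorems more simply, with no added assumption and no restriction on the range of $h$.

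The main difficulty is to bound certain weighted sums of the errors and their squares uniformly in $h$. Li cuts the range of $h$ at the eigenvalues, splits each sum in two, and applies an inequality of Speckman to every piece. Kneip (1994) treated general ordered linear smoothers. His proof, as streamlined by Künzel, Pollard and Yang (2014), uses increment bounds, packing numbers, chaining and a stratification of the index set. Golubev (2010) bounded an "ordered process" by a small multiple of its variance plus a remainder, and Bellec and Yang (2019) proved related bounds. Both again use chaining followed by slicing. These papers also contain results that we do not claim, such as Kneip's extension to sub-Gaussian errors.

We obtain a bound of Golubev's type directly (Lemma 2.1). The weights are monotone in $h$, so the exponentially tilted laws of the errors are stochastically ordered, and the first-passage probabilities telescope. The telescoping step is the proof of Doob's inequality for demimartingales, due to Newman and Wright (1982). Ming, Ramdas, Shen, Wang and Waudby-Smith (2026) give the corresponding form of Ville's inequality and use it to bound a supremum over a parameter in a testing problem. What we add is the observation that the likelihood ratios along the ridge path have this structure. We have not found it in the work on ordered smoothers. With it, the theorem on $C_L$ takes about a page.

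For GCV, Li passes through Stein's unbiased risk estimate. He relies on a consistency theorem from Li (1985) and refers to another paper for one further step. We compare $G$ with $U$ directly, and we replace the consistency theorem by an argument based on the Cauchy–Schwarz inequality and the law of large numbers (Lemma 3.2). None of the results cited above is used in the proofs.

## 2. The $C_L$ criterion

The first result is Theorem 1 of Li (1986).

**THEOREM 1.** *If* (A.1) *holds, then $\hat h_M$ is a.o.*

Rescale so that $\sigma=1$. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $X_nX_n'$; the nonzero ones are those of $X_n'X_n$. An orthogonal change of coordinates preserves the law of $\mathbf e$, so we may take $M_n(h)$ to be diagonal. The diagonal entries of $M_n(h)$ and $I-M_n(h)$ are then

$$m_i=\frac{\lambda_i}{\lambda_i+h},\qquad a_i=1-m_i .$$

To cover smoothing splines, we allow $\lambda_1=\dots=\lambda_d=\infty$ for a fixed $d\ge0$, with $m_i\equiv1$ for $i\le d$. Ordinary ridge regression has $d=0$. The argument $h$ is often suppressed. Put

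$$b=\sum_i a_i^2\mu_i^2,\qquad v=\sum_i m_i^2,\qquad r=nR_n=b+v,\qquad \ell=nL_n,\qquad Q_n=\min_h r(h).$$

The following inequality supplies all the uniformity in $h$ that Theorem 1 needs.

**LEMMA 2.1.** *Let $\xi_1,\dots,\xi_n$ be independent, and put $\psi_i(\theta)=\log Ee^{\theta\xi_i}$. Let $\theta_1,\dots,\theta_n:[0,\infty]\to[0,\infty)$ be continuous functions, either all nondecreasing or all nonincreasing, with $\psi_i(\theta_i(h))<\infty$ for all $i$ and $h$. Then for $x>0$,*

$$P\Big\{\sup_h\sum_{i=1}^n\big[\theta_i(h)\xi_i-\psi_i(\theta_i(h))\big]>x\Big\}\le e^{-x}.$$

PROOF. The sum is continuous in $h$, so it suffices to treat finitely many points $h_1,\dots,h_N$. List them so that every $\theta_i(h_j)$ is nondecreasing in $j$. Let $Z_j$ be the exponential of the sum at $h_j$, and let $P_j$ be the probability measure with density $Z_j$ relative to $P_0=P$.

Under each $P_j$ the $\xi_i$ are independent. The law of $\xi_i$ under $P_j$ has a nondecreasing density relative to its law under $P_{j-1}$, and is therefore stochastically larger. Coupling each coordinate through its quantile function shows that $P_{j-1}(B)\le P_j(B)$ for every event $B$ that is increasing in $(\xi_1,\dots,\xi_n)$.

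Let $B_j=\{\max(Z_1,\dots,Z_j)>e^x\}$ and $B_0=\varnothing$. These events are increasing in $(\xi_1,\dots,\xi_n)$ because $\theta_i\ge0$. Since $B_{j-1}\subset B_j$ and $Z_j>e^x$ on $B_j\setminus B_{j-1}$,

$$e^xP(B_j\setminus B_{j-1})\le P_j(B_j)-P_j(B_{j-1})\le P_j(B_j)-P_{j-1}(B_{j-1}).$$

Summing over $j$ gives $e^xP(B_N)\le P_N(B_N)\le1$. □

As in Li (1986), we now compare both the loss and the criterion with the risk.

**PROPOSITION 2.1.** *Let $0<x\le Q_n/16$ and $\varepsilon=(x/Q_n)^{1/2}$. With probability at least $1-8e^{-x}$, for all $h$,*

$$|\ell-r|\le11\varepsilon r\qquad\text{and}\qquad\big|U-\|\mathbf e\|^2-r\big|\le11\varepsilon r.\tag{2.1}$$

PROOF. For $q=1,2$ put

$$S_q=\sum_i a_i^q\mu_ie_i,\qquad T_q=\sum_i m_i^q(e_i^2-1).$$

Expand $\ell=\sum(m_ie_i-a_i\mu_i)^2$ and $U=\sum a_i^2(\mu_i+e_i)^2+2\sum m_i$, using $a_im_i=a_i-a_i^2$ and $a_i^2=1-2m_i+m_i^2$. This gives

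$$\ell-r=2S_2-2S_1+T_2,\qquad U-\|\mathbf e\|^2-r=2S_2-2T_1+T_2.\tag{2.2}$$

Apply Lemma 2.1 first with $\xi_i=\pm\mu_ie_i$ and $\theta_i=\varepsilon a_i^q$, for which $\psi_i(\theta)=\mu_i^2\theta^2/2$. Apply it next with $\xi_i=\pm(e_i^2-1)$ and $\theta_i=\varepsilon m_i^q\le\frac14$, for which

$$\psi_i(\theta)=\sum_{j\ge2}\frac{(\pm2\theta)^j}{2j}\le\frac{\theta^2}{1-2\theta}\le2\theta^2\qquad(0\le\theta\le\tfrac14).$$

With two signs and two values of $q$, there are eight applications in all. Outside an event of probability at most $8e^{-x}$ we thus have, for all $h$ and $q=1,2$,

$$|S_q|\le\tfrac12\varepsilon b+x/\varepsilon,\qquad |T_q|\le2\varepsilon v+x/\varepsilon .$$

Since $x/\varepsilon=\varepsilon Q_n\le\varepsilon r$, substitution in (2.2) yields (2.1). □

PROOF OF THEOREM 1. By (A.1), $Q_n\to\infty$. Take $x=Q_n^{1/2}$ and put $\eta_n=11Q_n^{-1/4}$. With probability tending to one,

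$$\sup_h\Big|\frac{\ell}{r}-1\Big|\le\eta_n,\qquad\sup_h\Big|\frac{U-\|\mathbf e\|^2}{r}-1\Big|\le\eta_n.\tag{2.3}$$

Suppose (2.3) holds and $\eta_n<1$. Since $\hat h_M$ minimizes $U-\|\mathbf e\|^2$, we have $(1-\eta_n)r(\hat h_M)\le(1+\eta_n)Q_n$. Hence

$$1\le\frac{\ell(\hat h_M)}{\inf_h\ell(h)}\le\frac{(1+\eta_n)\,r(\hat h_M)}{(1-\eta_n)Q_n}\le\Big(\frac{1+\eta_n}{1-\eta_n}\Big)^2\to1.\qquad\square$$

## 3. GCV and the Stein estimate

With $A_n(h)=I-M_n(h)$, the Stein estimate considered by Li (1986) is

$$\tilde{\boldsymbol\mu}_n(h)=\mathbf y-\frac{\sigma^2\operatorname{tr}A_n(h)}{\|A_n(h)\mathbf y\|^2}A_n(h)\mathbf y .$$

Its loss is $\tilde L_n(h)=n^{-1}\|\boldsymbol\mu-\tilde{\boldsymbol\mu}_n(h)\|^2$. It appears in the conclusion of Theorem 2, but we do not need it to prove optimality.

We continue with $\sigma=1$ and put $\tau=n^{-1}\sum m_i$. By the Cauchy–Schwarz inequality,

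$$n\tau^2\le v\le r.\tag{3.1}$$

We first make precise the familiar fact that GCV behaves like $C_L$ when $\tau$ is small.

**PROPOSITION 3.1.** *Assume* (A.1). *Let $\hat h$ be any selection, possibly random, such that*

$$\tau(\hat h)\to0\qquad\text{and}\qquad n\tau(\hat h)^2/r(\hat h)\to0.\tag{3.2}$$

*Then $G(\hat h)-\|\mathbf e\|^2=r(\hat h)(1+o_p(1))$.*

PROOF. Since $(1-\tau)^2G=U-2n\tau$,

$$(1-\tau)^2\big(G-\|\mathbf e\|^2\big)=\big(U-\|\mathbf e\|^2\big)+2\tau\big(\|\mathbf e\|^2-n\big)-\tau^2\|\mathbf e\|^2 .$$

Evaluate this at $\hat h$. The first term on the right is $r(1+o_p(1))$ by (2.3). The second is $O_p(n^{1/2}\tau)$ and the third is $O_p(n\tau^2)$. Both are $o_p(r)$, by (3.2) and (A.1). □

For $d\le k<n$, define

$$\gamma_n(k)=\Big(\frac1n\sum_{i>k}\lambda_i\Big)^2\Big/\Big(\frac1n\sum_{i>k}\lambda_i^2\Big),$$

with $0/0$ read as $0$. Li's eigenvalue condition is

$$\gamma_n(k_n)\to0\quad\text{whenever }k_n\ge d\text{ and }k_n/n\to0.\tag{A.2}$$

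Under (A.2), the first half of (3.2) implies the second. This is essentially Lemma 3.1 of Li (1986), and we prove it by his splitting of the indices.

**LEMMA 3.1.** *Assume* (A.2). *If $\tau(\hat h)\to0$, then $n\tau(\hat h)^2\le o_p(1)\,v(\hat h)$.*

PROOF. Choose constants $t_n\to0$ with $P\{\tau(\hat h)\le t_n\}\to1$, and consider any $h$ with $\tau(h)\le t_n$. If $h$ is $0$ or $\infty$, then every $m_i$ is $0$ or $1$, so $n\tau^2=\tau v\le t_nv$.

Otherwise let $k$ be the number of eigenvalues exceeding $h$. For $i\le k$ we have $m_i>\frac12$, so $d\le k\le2nt_n$. For $i>k$ we have $m_i\le\lambda_i/h\le2m_i$. Therefore

$$n\tau\le(kv)^{1/2}+\Big(n\gamma_n(k)\sum_{i>k}\frac{\lambda_i^2}{h^2}\Big)^{1/2}\le(nv)^{1/2}\big[(2t_n)^{1/2}+2\gamma_n(k)^{1/2}\big].$$

The maximum of $\gamma_n(k)$ over $d\le k\le2nt_n$ tends to $0$, by (A.2) applied to the maximizing $k$. □

It remains to show that GCV does not choose an $h$ at which $\tau$ is large.

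**LEMMA 3.2.** *Assume* (A.2). *If $G(\hat h)\le n(1+o_p(1))$, then $\tau(\hat h)\to0$.*

PROOF. Put $w_i=a_i/(1-\tau)$, defined at $h=0$ by continuity. For every $h$,

$$G=\sum_iw_i^2y_i^2,\qquad0\le w_1\le\dots\le w_n,\qquad\sum_iw_i=n .$$

We show that a large $\tau$ makes these weights uneven, and that uneven weights make $G$ large.

*Step 1.* Let $d<k<n$, and suppose that $t=k/n+3\gamma_n(k)^{1/2}\le\frac13$. We claim that for every $h$,

$$\tau(h)\le t\qquad\text{or}\qquad w_k(h)\le\tfrac12.\tag{3.3}$$

If $\lambda_k=0$, then $\tau\le k/n$. So let $\lambda_k>0$. From $\sum_{i>k}\lambda_i^2\le n\lambda_k^2$ we get $n^{-1}\sum_{i>k}\lambda_i/\lambda_k\le\gamma_n(k)^{1/2}$.

For $h\ge\lambda_k/3$ we have $m_i\le3\lambda_i/\lambda_k$, so $\tau\le t$. For $0<h<\lambda_k/3$,

$$\frac1{w_k}\ge\frac1n\sum_{i>k}\frac{\lambda_k+h}{\lambda_i+h}\ge\frac1n\sum_{i>k}\frac{3}{1+3\lambda_i/\lambda_k}\ge\frac3n\sum_{i>k}\Big(1-\frac{3\lambda_i}{\lambda_k}\Big)\ge3(1-t)\ge2 .$$

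The case $h=0$ follows by continuity.

*Step 2.* We construct random variables $H_n\ge0$ with $H_n\to0$ such that, for all $h$ and $k$,

$$\Big(\sum_{i>k}w_i\Big)^2\le G\cdot(n-k+nH_n).\tag{3.4}$$

Each $y_i^2$ is stochastically at least as large as a $\chi_1^2$ variable. The quantile transformation therefore gives independent $\chi_1^2$ variables $z_1,\dots,z_n$ with $z_j\le y_{n+1-j}^2$. Extend them to an infinite i.i.d. sequence, and put

$$s_j=\min\Big\{1,\ \inf_{J\ge j}\frac{z_1+\dots+z_J}{J}\Big\},\qquad H_n=\frac1n\sum_{j=1}^n\Big(\frac1{s_j}-1\Big).$$

By the strong law of large numbers, almost surely the $s_j$ are positive and increase to $1$. The law of the sequence $(s_j)$ does not depend on $n$, so $H_n\to0$.

For every $J$ we have $s_1+\dots+s_J\le Js_J\le z_1+\dots+z_J$. The numbers $u_j=w_{n+1-j}$ are nonnegative and nonincreasing, so summation by parts gives

$$\sum_{j=1}^nu_j^2s_j\le\sum_{j=1}^nu_j^2z_j\le G .$$

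By the Cauchy–Schwarz inequality, $(\sum_{j\le n-k}u_j)^2\le G\sum_{j\le n-k}1/s_j$, and (3.4) follows.

*Step 3.* Write $G(\hat h)\le n(1+\zeta_n)$ with $0\le\zeta_n\to0$, and put $\Delta_n=\zeta_n+H_n+\zeta_nH_n$. Then $\Delta_n\to0$. Choose nonrandom integers $k=k_n>d$ such that $\delta_n=k_n/n$ tends to $0$ slowly enough that $P\{\Delta_n\ge\delta_n^2/4\}\to0$.

If $w_k(\hat h)\le\frac12$, then $\sum_{i>k}w_i(\hat h)\ge n-k/2$, and (3.4) gives

$$(1-\delta_n/2)^2\le(1+\zeta_n)(1-\delta_n+H_n)\le1-\delta_n+\Delta_n .$$

This forces $\Delta_n\ge\delta_n^2/4$. So $w_k(\hat h)>\frac12$ with probability tending to one. By (A.2), $t=\delta_n+3\gamma_n(k_n)^{1/2}\to0$, and (3.3) now shows that $P\{\tau(\hat h)\le t\}\to1$. □

We can now prove Theorem 2 of Li (1986).

**THEOREM 2.** *Suppose that* (A.1) *and* (A.2) *hold, and that*

$$\inf_{h\ge0}L_n(h)\to0.\tag{A.3}$$

*Then $\hat h_G$ is a.o., and $\tilde L_n(\hat h_G)/L_n(\hat h_G)\to1$.*

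PROOF. By (2.3) and (A.3), $Q_n/n\to0$. Let $h^*$ minimize $r$. Then $\tau(h^*)\to0$ by (3.1), so Lemma 3.1 and Proposition 3.1 give

$$G(\hat h_G)\le G(h^*)=\|\mathbf e\|^2+Q_n(1+o_p(1))=n(1+o_p(1)).$$

Lemma 3.2 shows that $\tau(\hat h_G)\to0$. Hence Lemma 3.1 and Proposition 3.1 also apply to $\hat h_G$, and

$$r(\hat h_G)(1+o_p(1))=G(\hat h_G)-\|\mathbf e\|^2\le Q_n(1+o_p(1)).\tag{3.5}$$

Thus $r(\hat h_G)/Q_n\to1$, and (1.1) follows from (2.3).

For the second assertion, evaluate everything at $\hat h_G$. By (3.5), $G-n=O_p(n^{1/2}+Q_n)$, and in particular $G/n\to1$. Since $\operatorname{tr}A_n=n(1-\tau)$ and $\|A_n\mathbf y\|^2=(1-\tau)^2G$,

$$\|\tilde{\boldsymbol\mu}_n-\hat{\boldsymbol\mu}_n\|^2=\frac{(G-n-\tau G)^2}{G}\le\frac{2(G-n)^2}{G}+2\tau^2G=O_p\Big(1+\frac{Q_n^2}{n}+n\tau^2\Big).$$

The right side is $o_p(Q_n)$, because $Q_n\to\infty$, $Q_n/n\to0$ and $n\tau^2=o_p(Q_n)$ by Lemma 3.1. On the other hand, $\|\boldsymbol\mu-\hat{\boldsymbol\mu}_n\|^2/Q_n\to1$. The triangle inequality gives $\tilde L_n/L_n\to1$. □

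Because $d$ infinite eigenvalues were allowed, both theorems apply to smoothing splines with penalty $\int_0^1(f^{(d)})^2$ whenever their conditions hold. Li (1986, Section 3) checks (A.1)–(A.3) for equispaced design points and a regression function $f\in W_2^d[0,1]$ that is not a polynomial of degree less than $d$. He also gives an example showing that (A.2) cannot be omitted from Theorem 2.
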